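# The inductive bias of exclusive and exhaustive rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each value of a many-valued attribute is defined by a conjunctive rule, every instance fires exactly one rule. We ask how much bias this fact supplies by itself, with no limit on the length of the rules. We show that concepts defined by $k$ such rules on $n$ tree-structured or linear attributes have Vapnik-Chervonenkis dimension $O(k\log(nk))$, the same bound as for decision trees with $k$ leaves. On $n\ge k$ Boolean attributes the dimension is $(k-1)\log n\pm O(k\log k)$. The upper bound extends to terms with a bounded number of internal disjunctions, and to rule bases in which every instance fires the same number of rules. If "exactly one" is weakened to "at least one" or "at most one", the dimension can be quadratic in $k$. For tree-structured attributes with $N$ values in all, we also give a randomized polynomial time algorithm that identifies the rules from an expected $O(k\log N+k\log^2k)$ queries, each answered with the name of the rule that fires.

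**Introduction**

Haussler [H86] measures the bias of a learning algorithm by the Vapnik-Chervonenkis dimension of its hypothesis space. For conjunctive concepts he obtains a strong bias by preferring few terms. In his last section he proposes to learn a many-valued attribute by finding a separate concept for each of its values, and he looks for synergy among concepts that are learned together.

The concepts for the different values are already related: they are mutually exclusive, and together they exhaust the instance space. If they are conjunctive, they form a *tiling* of the space by boxes. Our question is what this relation is worth. Can it replace the preference for short rules?

The rules of a tiling can certainly be long. Even the $k$ rules of a decision list contain about $k^2/2$ terms, so counting terms gives only a quadratic bound on the dimension. A decision list has a short description because it is a tree. A general tiling need not be a tree, and the smallest equivalent decision tree can be superpolynomially larger [Sa02], [GPW18].

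We show that tilings nevertheless have descriptions about as short as those of trees. On Boolean attributes, each rule costs $\log n+O(\log k)$ bits, however many terms it has. The proof treats a tiling as a linear identity: the indicator functions of its boxes add up to 1. We split this identity into smaller ones, and show that a linear space of small dimension contains few boxes. A second result shows that a learner who can ask questions can exploit the same redundancy efficiently.

The best earlier upper bounds that we know of, for unrestricted $n$, are quadratic in $k$. Tarsi's lemma [AL86] implies that a tiling with $k$ rules mentions fewer than $k$ Boolean attributes, which gives dimension $O(k^2+k\log n)$. Black, Mazumdar, Saha and So [BMSS26, Lemma 3.9] show that $k$ disjoint boxes label $m$ points of $\mathbb R^n$ in at most $(2knm)^{\binom k2}$ ways. Their boxes need not be exhaustive, and Section 4 shows that a quadratic exponent is then unavoidable.

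Boolean tilings are also known as subcube partitions, or as unsatisfiable hitting formulas; see [F+23]. They have been counted without regard to the number of tiles [ABP24], and for a fixed number of tiles of equal size as $n$ grows [T24]. Tilings by boxes in three dimensions are counted in [HL13]. Our bound holds for all $k$ and $n$. Its proof is related to the splitting theorem of Lovitz and Petrov [LP23], which bounds how many tensor factors can vary in a minimal dependency among product vectors. We too break a dependency into successive minimal ones, but use them to count the dependencies.

## 1. Quantifying the bias of a tiling

Logarithms are to base 2. The instance space is $X=X_1\times\cdots\times X_n$. Each attribute $a$ has a family of subsets of $X_a$, called *terms*, which includes $\emptyset$ and $X_a$. We assume only that each family has Vapnik-Chervonenkis dimension at most $v$, where $v\ge1$.

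For the elementary terms of [H86], on tree-structured or linear attributes, we can take $v=2$. For compound terms with at most $j$ internal disjunctions each, we can take $v=2j+2$. To see this, list the leaves of each tree from left to right, so that every node becomes an interval.

A *box* $B$ is a product of nonempty terms $B_a$, that is, the antecedent of a conjunctive rule. It *constrains* $a$ if $B_a\ne X_a$. We identify sets with their real-valued indicator functions. A *tiling* is a partition of $X$ into boxes, called its *tiles*. More generally, a set $S$ of boxes is a *weighted tiling* if

$$\sum_{B\in S}c_BB=1\qquad\text{for some weights }c_B>0. \tag{1}$$

This includes any rule base in which all instances fire the same positive number of rules. In counting weighted tilings we count the sets $S$, and ignore the weights.

**Theorem 1.** Suppose that each attribute has at most $q$ values and at most $t$ nonempty terms. The number of weighted tilings with at most $k$ boxes is at most

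$$16^k\,(nkqt^2)^{k-1}\,k^{vk}. \tag{2}$$

In each of them, at most $k-1$ attributes are constrained by some box.

We prove this in Section 2, and first draw its consequences. For $k\ge2$, let $d$ be the dimension of the class of concepts obtained by taking a weighted tiling with at most $k$ boxes and forming the union of some of its boxes.

**Theorem 2.**

(a) For attributes with any number of values, finite or infinite,
$$d\le 2k\log(32n)+10kv\log(4k). \tag{3}$$

(b) For $n\ge k$ Boolean attributes,
$$(k-1)\left\lfloor\log\frac n{k-1}\right\rfloor\le d\le (k-1)\log n+k\log(576k^3). \tag{4}$$

(c) For $n\ge4$ Boolean attributes, or linear attributes with at least two values each, $d\ge (k/4)\lfloor\log(n/2)\rfloor$ whenever $k\le2^{n/2}$.

Both lower bounds are attained using only decision trees with at most $k$ leaves.

Thus for elementary terms on Boolean or linear attributes, $d=\Theta(k\log n)$ whenever $k$ is at most polynomial in $n$. For Boolean attributes with $n=k^{\omega(1)}$, tilings and decision trees have the same dimension up to a factor $1+o(1)$.

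*Proof.* (a) Suppose that $m\ge v$ instances are shattered. Keep only the attribute values that occur in them. A weighted tiling restricts to a weighted tiling of the resulting grid, after empty boxes are dropped and equal boxes are merged.

On this grid, $q\le m\le(em/v)^v$, and $t\le(em/v)^v$ by Sauer's lemma [S72]. Each weighted tiling gives at most $2^k$ concepts. So (2) yields

$$2^m\le\left(32\,n\,k^{2v}(em/v)^{3v}\right)^k.$$

Put $u=m/(kv)$ and use the inequality $3\log(eu)\le u/2+10$. Then

$$m\le k\log(32n)+5kv\log k+m/2+10kv,$$

which gives (3).

(b) For the upper bound, put $q=2$, $t=3$ and $v=2$ in (2), and multiply by $2^k$.

For the lower bounds we use a standard device [L88]. An *index block* consists of $2^s$ Boolean attributes, one for each subset of $\{1,\dots,s\}$. Its $l$-th *pattern* sets to 1 exactly those attributes whose subsets contain $l$. Any labeling of the $s$ patterns is given by one attribute of the block.

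Take $k-1$ blocks with $s=\lfloor\log(n/(k-1))\rfloor$. Consider the instances that show a pattern in one block and are zero elsewhere. They are shattered by the disjunctions of one attribute from each block. Such a disjunction is a decision tree with $k$ leaves.

(c) A linear attribute can be cut into two intervals and treated as Boolean. Use $\lfloor\log k\rfloor-1$ attributes as an address, so that there are more than $k/4$ addresses. At each address, test one of the remaining attributes, of which there are at least $n/2$. The resulting trees have at most $k$ leaves. They shatter all combinations of an address with a pattern of an index block with $s=\lfloor\log(n/2)\rfloor$. □

We now return to many-valued observations. A *labeled tiling* assigns one of $k$ fixed class names to each of at most $k$ tiles.

**Corollary 1.** Let the target be a labeled tiling, and put $D=k\log(2n)+kv\log(2k)$. For any distribution on the instances, a random sample of size

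$$O\!\left(\frac{D\log(2/\epsilon)+\log(1/\delta)}{\epsilon}\right) \tag{5}$$

ensures, with probability at least $1-\delta$, that every labeled tiling consistent with it has error at most $\epsilon$.

*Proof.* Consider the sets on which a labeled tiling disagrees with the target. The count in Theorem 2(a) applies to them with $k^k$ in place of $2^k$, so they form a class of dimension $O(D)$. By [BEHW89], a sample of size $O((D\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ meets every set of probability greater than $\epsilon$ in such a class, except with probability $\delta$. We make the usual measurability assumptions for infinite spaces. □

Corollary 1 concerns sample size only. We do not give a polynomial time method for finding a consistent tiling.

The next consequence does not mention $n$. Say that two Boolean tilings have the same *type* if they agree after unconstrained attributes are deleted and the others are permuted and complemented. For tilings of $\mathbb R^n$ by products of intervals, the type records only the order of the endpoints on each constrained attribute, and whether they are included. It is again taken up to permutations and reflections.

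**Corollary 2.** Over all dimensions together, there are $2^{\Theta(k\log k)}$ types of partitions of a Boolean cube into at most $k$ subcubes. The same holds for partitions of real space into at most $k$ products of intervals.

*Proof.* On a linear attribute, the endpoints cut the line into at most $4k+1$ pieces, so we may take $q=4k+1$ and $t\le q^2$. By the last statement of Theorem 1 we may take $n=k-1$. Then (2) is $k^{O(k)}$.

For the lower bound, use two address attributes and $s$ others. At each of the four addresses, place a decision list that tests all $s$ attributes in an arbitrary order. This gives $(s!)^4$ tilings with $4s+4$ tiles. At most $2^{s+2}(s+2)!$ of them have any one type. □

## 2. Counting tilings

In this section all attributes are finite. We also consider boxes on subsets of the attributes. On the empty set of attributes there is a single box, the constant 1.

**Lemma 1.** A linear space of functions of dimension $r$ contains at most $r^v$ boxes.

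*Proof.* First suppose that some nonempty terms of one attribute span a space of dimension $r$. There are $r$ values on which restriction is injective on that space. So these terms and the empty term have distinct traces on those values. By Sauer's lemma, the number of the nonempty terms is at most

$$\binom r1+\cdots+\binom rv\le r^v.$$

Now use induction on the number of attributes. The case of no attributes is immediate. Let $\mathcal B$ be a set of boxes spanning a space of dimension $r$. Write each as $T\times E$, where $T$ is a term of the first attribute. For each $T$ that occurs, put

$$V_T=\operatorname{span}\{E:T\times E\in\mathcal B\},\qquad d_T=\dim V_T.$$

Let $r_j$ be the rank of the set of terms $T$ with $d_T\ge j$. Then $r_1\ge r_2\ge\cdots$, and there are at most $r_j^v$ such terms.

Choose a basis from among the terms greedily, in order of decreasing $d_T$. It contains exactly $r_j$ terms with $d_T\ge j$. The spaces $T\otimes V_T$ for $T$ in this basis are independent, and they lie in the span of $\mathcal B$. Hence $\sum_jr_j\le r$.

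Put $s_j=r_1+\cdots+r_j$, so that $s_{j-1}\ge(j-1)r_j$. The induction hypothesis and the convexity of $z^v$ give

$$|\mathcal B|\le\sum_Td_T^v\le\sum_j\left(j^v-(j-1)^v\right)r_j^v\le\sum_j\left(s_j^v-s_{j-1}^v\right)\le r^v.\qquad\square$$

Let $P$ be a set of boxes, called the *pool*. These are the boxes that have already been described. Let $S$ be a finite family of boxes, possibly with repetitions.

A *relation* of $S$ over $P$ is a real vector $c$ with $\sum_{B\in S}c_BB\in\operatorname{span}P$. The family is *balanced* over $P$ if it has a relation with all entries positive. A *circuit* over $P$ is a minimal nonempty balanced family. By (1), a weighted tiling is balanced over $\{X\}$.

**Lemma 2.**

(a) All relations of a circuit are multiples of one positive vector. In particular, its members are distinct, and a nonzero relation has no zero entry.

(b) A family balanced over $P$ can be partitioned into $G_1,\dots,G_r$, where $G_i$ is a circuit over $P\cup G_1\cup\cdots\cup G_{i-1}$.

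*Proof.* (a) Let $c$ be a positive relation, and let $c'$ be a relation that is not a multiple of $c$. Put $\lambda=\max_Bc'_B/c_B$. Then $\lambda c-c'$ is a nonzero, nonnegative relation with a zero entry. Its support contradicts minimality.

(b) Choose a minimal nonempty balanced subfamily and move it to the pool. What remains is balanced over the enlarged pool, so we can repeat. □

Fix $k$. For $1\le b\le k$, let $M(b)$ be the largest possible number of circuits with $b$ members over a pool of at most $k+1-b$ boxes, on any subset of the attributes. A circuit with one member is a box in the span of the pool. By Lemma 1,

$$M(1)\le k^v. \tag{6}$$

**Lemma 3.** For $2\le b\le k$,

$$M(b)\le n\sum_{r\ge2}t^r(kq)^{r-1}\sum_{\substack{b_1+\cdots+b_r=b\\ b_i\ge1}}\ \prod_{i=1}^rM(b_i). \tag{7}$$

*Proof.* Let $S$ be a circuit with $b$ members over $P$, and let $c$ be a positive relation. We construct a record that determines $S$, given $P$, and then count the records.

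*Splitting the circuit.* Two members of $S$ differ on some attribute $a$. For $\theta\in X_a$, let $S_\theta$ be the set of members with $\theta\in B_a$. Some value $\theta_1$ satisfies $\emptyset\ne S_{\theta_1}\ne S$.

A prime will denote deletion of attribute $a$. On the slice $x_a=\theta$, a box $B$ becomes either $B'$ or zero. Therefore

$$\sum_{B\in S_\theta}c_BB'\in\operatorname{span}P'\qquad\text{for every }\theta\in X_a. \tag{8}$$

Go through the values $\theta$, beginning with $\theta_1$. At each value, consider the members of $S_\theta$ that have not yet been used. By (8), their projections are balanced over the pool consisting of $P'$ and the projections of all members already used. Split them by Lemma 2(b).

Every member belongs to some $S_\theta$. So we obtain a partition $G_1,\dots,G_r$ of $S$ in which $G_i'$ is a circuit over

$$P_i=P'\cup G_1'\cup\cdots\cup G_{i-1}'.$$

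We have $r\ge2$ by the choice of $\theta_1$. Also $|P_i|+|G_i|\le k+1$.

Record $a$ and then $G_1',\dots,G_r'$. There are at most $n$ choices for $a$. Once the earlier groups are known, $P_i$ is known, and there are at most $M(b_i)$ choices for a group $G_i'$ of size $b_i$.

The members of $S$ are now indexed by the known set

$$J=\{(i,E):E\in G_i'\}.$$

It remains to determine their terms on $a$.

*One term from each group.* Call the first member of $G_i'$, in some fixed ordering of boxes, its *pivot*. Record the term $T_i$ that the corresponding member of $S$ has on $a$. There are at most $t^r$ choices in all.

Let $W\subseteq\mathbb R^J$ be the space of relations over $P'$ of the whole projected family. We claim that restriction to the pivots is an isomorphism from $W$ to $\mathbb R^r$.

If $w\in W$ is nonzero, take the last group on which it is nonzero. Its restriction to that group is a nonzero relation of $G_i'$ over $P_i$. By Lemma 2(a), it is nonzero at the pivot. This proves injectivity. Conversely, a positive relation of $G_i'$ over $P_i$ extends to an element of $W$ supported on the first $i$ groups. The pivot entries of these $r$ elements form a triangular matrix with nonzero diagonal. This proves surjectivity.

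*The other terms.* For $y\in\mathbb R^r$ and $\theta\in X_a$, there is thus a unique element of $W$ whose $i$-th pivot entry is $y_iT_i(\theta)$ for each $i$. Write $\ell_{j,\theta}(y)$ for its entry at $j\in J$. The linear forms $\ell_{j,\theta}$ are determined by $P$ and the record so far.

Let $y^*$ consist of the pivot entries of $c$. By (8), the vector $(c_BB_a(\theta))_{B\in S}$ belongs to $W$. Hence, if $B$ has index $j$,

$$\ell_{j,\theta}(y^*)=c_B\,B_a(\theta).$$

So $\theta\notin B_a$ exactly when $\ell_{j,\theta}$ vanishes at $y^*$.

Since $y^*\ne0$, the forms that vanish there span a space of dimension at most $r-1$. At least one pair $(j,\theta)$ gives such a form, because $S_{\theta_1}\ne S$. Record $r-1$ such pairs, with repetitions allowed, whose forms span this space. There are at most $(kq)^{r-1}$ choices.

A form $\ell_{j,\theta}$ now vanishes at $y^*$ if and only if it lies in the span of the recorded forms. This determines every term $B_a$, and hence $S$. □

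*Proof of Theorem 1.* Put $A=nkqt^2$. For $r\ge2$ we have $nt^r(kq)^{r-1}\le A^{r-1}$. Let $\tau_b$ be the number of ordered rooted trees with $b$ leaves in which every internal node has at least two children. Induction using (6) and (7) gives

$$M(b)\le\tau_b\,A^{b-1}k^{vb}.$$

By Lemma 2(b), a weighted tiling with at most $k$ boxes is a sequence of circuits, starting from the pool $\{X\}$. So the number of weighted tilings is at most $A^{k-1}k^{vk}$ times the number of ordered forests of these trees with at most $k$ leaves. Adding a root turns such a forest into an ordered tree with at most $2k-1$ edges. There are fewer than $16^k$ such trees, which proves (2).

The forest has at most $k-1$ internal nodes, and each records one attribute. Suppose that an attribute is never recorded. We claim that no box constrains it, and argue along the leaves from left to right. The initial pool does not depend on this attribute. The box at each leaf is a linear combination of projections of $X$ and of boxes from earlier leaves. So it does not depend on the attribute either. □

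## 3. Application: learning a many-valued attribute with queries

Haussler also asks what a learner gains from queries. Suppose that each tile has its own name, as when each value of the target attribute is defined by one rule. A *query* presents an instance and receives the name of its tile.

We begin with Boolean attributes. For an instance $x$, let $x^a$ be the result of flipping attribute $a$. Flipping a set of attributes changes the name of $x$ exactly when the tile of $x$ constrains one of them. Binary search therefore finds the terms of a rule one at a time, as in [BHL95]. But there may be $\Omega(k^2)$ terms.

The saving comes from a simple observation. If $x$ is in a new tile and $x^a$ is in a known one, then the new tile constrains $a$, and no query is needed to see this. We will show that, in a suitable random order, the expected number of terms not found in this way is only $O(k\log k)$.

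*Algorithm 1. (learning a tiling from queries)*

1. Start with no known tiles and an empty set $R$ of attributes.
2. While the known tiles do not cover $X$, do:

   a. Draw $x$ uniformly from the uncovered instances and query it. Let $L$ be the set of attributes $a$ for which $x^a$ lies in a known tile.

   b. Query $x$ with all attributes outside $L$ flipped. If the name is unchanged, declare the set of instances that agree with $x$ on $L$ to be a known tile, and return to step 2.

   c. Otherwise query $x$ with the attributes in $R\setminus L$ flipped. If the name changes, use binary search in $R\setminus L$ to find an attribute constrained by the tile of $x$. If it does not change, search outside $R\cup L$. Add the attribute to $L$ and to $R$, and return to step b.

For tree-structured attributes, first make every tree binary. Introduce one bit for each internal node, telling which child to follow. The bits determine a value of the attribute, and an elementary term becomes the conjunction of the bits along a path. A tiling thus becomes a Boolean tiling with the same number of tiles, and we apply the algorithm to it.

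**Theorem 3.** Let the target be a tiling by $k$ individually named boxes, with elementary terms, on tree-structured attributes that have $N$ values in all. Algorithm 1 always identifies it. Its expected running time is polynomial in $N$ and $k$, and its expected number of queries is at most

$$k\lceil\log N\rceil+2k+\tfrac12k\log k\,\left(2+\lceil\log k\rceil\right). \tag{9}$$

*Proof.* We work with the Boolean tiling, which has fewer than $N$ attributes. The set $L$ always consists of attributes constrained by the tile of $x$, and step b succeeds exactly when it contains all of them. Hence the algorithm is correct.

The known tiles are disjoint, so the number of uncovered instances in any subcube can be computed by subtraction. Step a can therefore be carried out in expected polynomial time, by choosing the bits of $x$ one at a time.

Let $F$ be the total number of executions of step c. By Theorem 1, $R$ has at most $k-1$ members. So there are at most $k-1$ searches outside $R$, and the number of queries is at most

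$$2k+F\left(2+\lceil\log k\rceil\right)+(k-1)\lceil\log N\rceil.$$

It remains to prove that $\mathbb EF\le\frac12k\log k$.

Each round chooses one of the remaining tiles with probability proportional to its size. So tile $B$ precedes tile $C$ with probability $|B|/(|B|+|C|)$. Given the order, the instance $x_B$ drawn from $B$ is uniform in $B$.

Step c is executed once for each pair $(B,a)$ such that $x_B^a$ lies in a later tile. An edge of the cube that joins different tiles $B$ and $C$ contributes $1/(|B|+|C|)$ to $\mathbb EF$ from each of its ends. Thus

$$\mathbb EF=\sum\frac2{|B|+|C|}, \tag{10}$$

where the sum is over all edges joining different tiles.

To bound this sum, choose a tile uniformly, and then choose an instance $Z$ uniformly in it. An instance $x\in B$ has probability $\mu(x)=1/(k|B|)$. If $\Delta$ is the average of $\log|B|$ over the tiles, the entropy of $Z$ is $\log k+\Delta$.

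Let $Z_{-a}$ denote $Z$ with attribute $a$ deleted, and let $h$ be the binary entropy function. Han's inequality [H78], which follows from the chain rule, gives

$$\log k+\Delta\ \ge\ \sum_aH(Z_a\mid Z_{-a})=\sum_{\text{edges }xy}\left(\mu(x)+\mu(y)\right)\,h\!\left(\frac{\mu(x)}{\mu(x)+\mu(y)}\right).$$

A tile $B$ contains $\frac12|B|\log|B|$ edges, each contributing $2/(k|B|)$. So the edges inside tiles contribute exactly $\Delta$.

Since $h(p)\ge4p(1-p)$, an edge joining $B$ and $C$ contributes at least

$$\frac{4\mu(x)\mu(y)}{\mu(x)+\mu(y)}=\frac4{k(|B|+|C|)}.$$

Comparison with (10) gives $(2/k)\,\mathbb EF\le\log k$. □

The first term of (9) has the right order. Consider the trees in the proof of Theorem 2(c), with each leaf named by its address and the outcome of its test. There are at least $(n/2)^{k/4}$ of them, and any query has only two possible answers. An algorithm that is always correct therefore needs an expected $\Omega(k\log n)$ queries. On Boolean attributes, Algorithm 1 is thus optimal up to a constant factor when $\log^2k=O(\log n)$.

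## 4. Extensions that fail

It is natural to try to weaken the requirement that exactly one rule fires. We consider the two obvious ways, and show that each permits quadratic dimension, even on Boolean attributes.

**1. At least one rule fires.** Call a set of labeled rules *complete* for a concept if every instance fires some rule, and every rule that fires gives the correct label.

**Theorem 4.** On $3s$ Boolean attributes, the concepts that have a complete set of at most $7s$ rules form a class of dimension at least $s^2$.

*Proof.* Use attributes $x_1,\dots,x_s$, $y_1,\dots,y_s$ and $u_1,\dots,u_{s-1}$, with constants $u_0=0$ and $u_s=1$. Call a setting of $(y,u)$ *valid* if $u_i=u_{i-1}+y_i$ as integers for every $i$. This is the familiar sequential encoding of a counting constraint; compare [Si05].

There are $s$ valid settings, and in the $i$-th only $y_i$ is 1 among the $y$'s. Each equation has at most five violating patterns, so at most $5s$ negative rules cover exactly the invalid settings.

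Given any $s\times s$ Boolean matrix $Q$, add the following rules.

- For each $i$, a positive rule requires the $i$-th valid setting, and $x_j=0$ for all $j$ with $Q_{ij}=0$.
- For each $j$, a negative rule requires $x_j=1$, and $y_i=0$ for all $i$ with $Q_{ij}=1$.

At the $i$-th valid setting, the $j$-th of these negative rules fires exactly when $x_j=1$ and $Q_{ij}=0$. So the $i$-th positive rule fires exactly when no negative rule does. The rules are therefore complete for a concept.

The instance with the $i$-th valid setting, and with only $x_j$ equal to 1 among the $x$'s, has label $Q_{ij}$. These $s^2$ instances are shattered. □

**2. At most one rule fires.** Here the dimension is large even if uncovered instances are never observed.

**Theorem 5.** Let $k$ be even and $s\ge1$. On $\binom k22^s$ Boolean attributes there is a set of $k^2s/4$ instances with the following property. Every labeling of the set is given by $k$ pairwise disjoint labeled rules that cover the set.

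*Proof.* Give each pair $i<j$ its own index block of $2^s$ attributes. To form the rules, choose one attribute from each block. Rule $i$ requires the attribute chosen for $\{i,j\}$ to be 0, and rule $j$ requires it to be 1. The rules are then pairwise disjoint. Label the first $k/2$ negative and the others positive.

For $i\le k/2<j$ and $1\le l\le s$, form an instance as follows. Put the $l$-th pattern in block $\{i,j\}$. Fill every other block involving $i$ with the value that rule $i$ requires, and do the same for $j$. Fill the remaining blocks with zeros.

This instance fires rule $i$ or rule $j$, according to the value of the attribute chosen from block $\{i,j\}$. The choices in different blocks are independent, and each can label its $s$ patterns arbitrarily. □

## Conclusion

The knowledge that $k$ conjunctive rules are exclusive and exhaustive is a strong bias in itself. It gives the same $O(k\log(nk))$ bound on the dimension as the assumption that they form a decision tree, while either half of this knowledge alone permits dimension quadratic in $k$. Several questions remain.

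1. Can a polynomial time algorithm come close to the sample size (5), using random observations only?
2. What is the exact order of the dimension when $k$ is superpolynomial in $n$?
3. Does Theorem 3 extend to linear attributes, and can its $k\log^2k$ term be reduced to $k\log k$?
4. What is the dimension for complete rule sets in which every instance fires either one or two rules?
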